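\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\bR{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Uniform length bounds for hard thresholding and piecewise convex descent without the Kurdyka--{\L}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function plus an $\ell_0$ penalty over a bounded box in $\bR^n$. We prove that proximal iterative hard thresholding, with safeguarded extrapolation and weights bounded away from one, travels a total distance of at most a constant times the diameter of the box. The constant depends only on $n$, the relative step size and the bound on the weights. It does not otherwise depend on the loss or on the penalty parameter. More generally, if the objective is the minimum of $m$ closed convex functions, then every bounded sequence satisfying the standard sufficient decrease and relative error conditions has length at most $(2^{18}n^3m\kappa)^{2^{n-1}}$ times its diameter, where $\kappa\ge1$ bounds the ratio of the constants in the two conditions. The Kurdyka--{\L}ojasiewicz property is not assumed and may fail. For every $n\ge2$, the exponent $2^{n-1}$ of $\kappa$ is optimal for this class of sequences. The proof rests on an inequality, with optimal exponent, for the convex hulls of an arbitrary polygonal path.
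\end{abstract}

\section{Introduction}

Sparse solutions of inverse problems in imaging, compressive sensing and statistics are often computed from the model
\begin{equation}\label{l0}
\min_{x\in X}\ f(x)+\lambda\|x\|_0 .
\end{equation}
Here $f$ is a convex data fidelity term with $L$-Lipschitz gradient, $X\subseteq\bR^n$ is a box, and $\|x\|_0$ counts the nonzero entries of $x$. The basic solver is proximal iterative hard thresholding (PIHT) \cite{BD08,Lu}, which is the forward-backward method with a step size $1/(L+\mu)$, $\mu>0$. Its variants with extrapolation include the inertial forward-backward method (IFB) \cite{IFB}, extrapolated PIHT (EPIHT) \cite{EPIHT} and iPALM \cite{iPALM}.

The usual analysis of such methods follows Attouch, Bolte and Svaiter \cite{ABS}. One verifies a sufficient decrease condition and a relative error condition. If the objective has the Kurdyka--{\L}ojasiewicz (KL) property, then under a continuity condition every bounded sequence has \emph{finite length}, $\sum_k\|x^{k+1}-x^k\|<\infty$, and hence converges. The bound on the length depends on the desingularizing function of the particular objective. Moreover, a smooth convex function need not have the KL property, even in the plane \cite{BDLM}.

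Zhang and Zhang \cite{ZZ} showed that the KL property can be avoided for an extrapolated method for \eqref{l0}. They prove that the support of the iterates is eventually constant, and then, for a constant weight, deduce convergence from the convexity of $f$. Wu and Bian \cite{WB} also analyze an accelerated method through support identification. For minima of finitely many convex functions, Dao and Tam \cite{DT} proved local convergence of proximal algorithms. The result of \cite{ZZ} leads to a broader question. Can convexity on each of finitely many pieces replace the KL property in the whole descent framework, including its conclusion on the length?

For a single convex function there is a geometric theory of length. Gradient curves are \emph{self-contracted}: they approach each of their own future points monotonically. Their length is therefore at most a dimensional constant times their diameter \cite{MP,DDDL}. The same holds for convex proximal gradient sequences with step size at most $1/L$ \cite{BoD,GBR}, and B\"ohm and Daniilidis \cite{BoD} mention accelerated and nonconvex algorithms as possible further settings. Such extensions are delicate. A relaxation of self-contractedness by a fixed angle can allow infinite length in $\bR^3$ \cite{DDD}. Several descent methods can fail to converge on smooth convex functions \cite{BP}, and Nesterov's flow can converge along a path of infinite length \cite{Ryu}.

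In this paper we answer the question affirmatively, with a bound that is uniform over the objective. Our main tool concerns arbitrary points $x^0,\dots,x^N\in\bR^n$. If they have diameter $D$, and the polygonal path through them has length $\Lambda$, then
\begin{equation}\label{hull}
\sum_{k=0}^{N-1}\dist\big(x^k,\conv\{x^{k+1},\dots,x^N\}\big)\le 2^{17}n^3\,D^{\theta}\Lambda^{1-\theta},
\qquad \theta=2^{1-n}.
\end{equation}
The left side is trivially at most $\Lambda$. What matters is that it is sublinear in $\Lambda$, with no assumption on the path. We can thus apply \eqref{hull} to the iterates in one convex piece, whatever the algorithm does between its visits to that piece. We obtain the following results.
\begin{itemize}
\item For a minimum of $m$ closed convex functions, every bounded sequence with sufficient decrease constant $a$ and relative error constant $b$ has length at most $(2^{18}n^3m\kappa)^{2^{n-1}}$ times its diameter, where $\kappa=\max\{1,b/a\}$ (Theorem~\ref{thm:descent}). The active piece may change infinitely often.
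\item For \eqref{l0} with $X$ bounded, PIHT, EPIHT and the method of \cite{ZZ}, with weights at most $\omega<1$, have length at most $C(n,L/\mu,\omega)\diam X$ (Theorem~\ref{thm:alg}). The bound counts all iterations, including those before the support is identified. It extends to cardinality constraints and to capped $\ell_1$ and analysis $\ell_0$ penalties.
\item For every $n\ge2$, the exponent $\theta$ in \eqref{hull} and the exponent $2^{n-1}$ of $\kappa$ in the general descent bound are optimal (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:alg} presents the algorithm and proves the upper bounds. Section~\ref{sec:dis} treats inertial methods without a safeguard and compares our results with earlier ones. Section~\ref{sec:ex} constructs the extremal examples.

\section{Algorithm and its convergence}\label{sec:alg}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th coordinate vector. The \emph{length} of a finite or infinite sequence $\{x^k\}$ is $\sum_k\|x^{k+1}-x^k\|$, and its \emph{diameter} is $\sup_{k,l}\|x^k-x^l\|$. The indicator function of a set $C$ is $\delta_C$, and $\partial$ denotes the convex subdifferential. For $I\subseteq\{1,\dots,n\}$ we put $C_I=\{x:x_i=0\text{ for all }i\in I\}$.

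\begin{definition}
A function $F:\bR^n\to\bR\cup\{+\infty\}$ is \emph{piecewise convex with $m$ pieces} if $F=\min_{1\le i\le m}F_i$, where each $F_i$ is proper, closed and convex. The piece $F_i$ is \emph{active} at $x\in\dom F$ if $F_i(x)=F(x)$. In that case the elements of $\partial F_i(x)$ are called \emph{active subgradients} of $F$ at $x$.
\end{definition}

These are the min-convex functions of \cite{DT}. The next lemma shows that the relative error condition of \cite{ABS}, which uses limiting subgradients, implies the one used below.

\begin{lemma}\label{lem:lim}
Every limiting subgradient of a piecewise convex function is an active subgradient.
\end{lemma}

\begin{proof}
Let $x^j\to x$, $F(x^j)\to F(x)$ and $\xi^j\to\xi$, where $\xi^j$ is a Fr\'echet subgradient of $F$ at $x^j$. Along a subsequence one piece $F_i$ is active at every $x^j$. Since $F_i\ge F$, the vector $\xi^j$ is a Fr\'echet subgradient of the convex function $F_i$, so $F_i(z)\ge F(x^j)+\langle\xi^j,z-x^j\rangle$ for all $z$. In the limit, $F_i(z)\ge F(x)+\langle\xi,z-x\rangle$. Closedness gives $F_i(x)\le F(x)$. Thus $F_i$ is active at $x$ and $\xi\in\partial F_i(x)$.
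\end{proof}

\subsection{Model and algorithm}

We consider the problem
\begin{equation}\label{model}
\min_{x\in\bR^n}\ H(x):=f(x)+g(x),
\end{equation}
with $H=+\infty$ outside $\dom g$.

\medskip\noindent\textbf{Assumption A.}
\begin{enumerate}
\item $g=\min_{i}g_i$ is piecewise convex with $m$ pieces, and $\dom g$ lies in a closed convex set $X$.
\item $f$ is convex and differentiable on $X$, and $\nabla f$ is $L$-Lipschitz on $X$.
\end{enumerate}

\begin{remark}\label{rem:ex}
Problem \eqref{l0} has this form with $m\le2^n$, because
\[
\lambda\|x\|_0+\delta_X(x)=\min_{I}\big\{\lambda(n-|I|)+\delta_{X\cap C_I}(x)\big\},
\]
where pieces with empty domain are dropped. Other examples are the constraint $\|x\|_0\le s$, with $m\le\binom ns$; the capped $\ell_1$ penalty $\lambda\sum_i\min\{|x_i|,\rho\}$, with $m\le2^n$; and the analysis penalty $\lambda\|Wx\|_0$ for $W\in\bR^{p\times n}$, with $m\le2^p$.
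\end{remark}

\medskip\hrule\smallskip\noindent\textbf{Algorithm 1}\smallskip\hrule\medskip

\noindent Fix $\mu>0$, $0\le\omega<1$ and $x^{-1}=x^0\in\dom g$. For $k=0,1,\dots$, pick any $y^{k+1}$ such that
\begin{equation}\label{extra}
\|y^{k+1}-x^k\|\le\omega\|x^k-x^{k-1}\|,\qquad H(y^{k+1})\le H(x^k),
\end{equation}
and compute
\begin{equation}\label{prox}
x^{k+1}\in\arg\min_x\ g(x)+\langle\nabla f(y^{k+1}),x-y^{k+1}\rangle+\frac{L+\mu}{2}\|x-y^{k+1}\|^2 .
\end{equation}
\hrule\medskip

The minimum in \eqref{prox} is attained, since each piece gives a strongly convex problem. Algorithm~1 is a common form of three known methods for \eqref{l0}. PIHT takes $y^{k+1}=x^k$. EPIHT tries $x^k+\omega_k(x^k-x^{k-1})$ with $0\le\omega_k\le\omega$, and returns to $x^k$ if $H$ has increased. The method of \cite{ZZ} extrapolates only the nonzero coordinates of $x^k$.\footnote{This is the rule described in the text of \cite{ZZ} and used in its proofs. The displayed formula there interchanges the two cases.} It returns to $x^k$ unless $y^{k+1}\in X$ and $\langle\nabla f(y^{k+1}),y^{k+1}-x^k\rangle\le0$. Then neither $\|\cdot\|_0$ nor $f$ increases, so \eqref{extra} holds.

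\subsection{Convergence analysis}

We begin with a version of \eqref{hull} for functions. A convex function increases step by step, and a moving point collects the increase at its current position. The lemma bounds the total amount collected.

\begin{lemma}\label{lem:main}
Let $d\ge0$, let $Q=Q_1\times\dots\times Q_d\subset\bR^d$ be a compact box, and let $y_1,\dots,y_N\in Q$. Let $\varphi_0\le\varphi_1\le\dots\le\varphi_N$ be convex functions on $\bR^d$ that are $1$-Lipschitz for $\|\cdot\|_1$. Suppose that $0<E\le\Lambda$,
\[
\varphi_N-\varphi_0\le E\ \text{ on }Q,\qquad \sum_{k=1}^{N-1}\|y_{k+1}-y_k\|_1\le\Lambda .
\]
Then
\[
G:=\sum_{k=1}^N(\varphi_k-\varphi_{k-1})(y_k)\le 2^{16}(d+1)\,E^{2^{-d}}\Lambda^{1-2^{-d}} .
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ the sum telescopes and $G\le E$. Let $d\ge1$. We may assume that $G>12E$, since $E\le E^{2^{-d}}\Lambda^{1-2^{-d}}$.

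\smallskip
\emph{1. Continuous time.} Place closed intervals $J_1,\dots,J_N$ of length $\Lambda/N$ from left to right in $[0,2\Lambda]$, with a gap of length $\|y_{k+1}-y_k\|_1$ between $J_k$ and $J_{k+1}$. On $J_k$, let $y(t)=y_k$ and let $\varphi(t,\cdot)$ pass linearly from $\varphi_{k-1}$ to $\varphi_k$. On the gap after $J_k$, let $\varphi(t,\cdot)=\varphi_k$ and let $y(t)$ pass linearly from $y_k$ to $y_{k+1}$. Keep both constant in $t$ before $J_1$ and after $J_N$. Then $y$ is $1$-Lipschitz for $\|\cdot\|_1$. The function $\varphi$ is continuous, nondecreasing in $t$, and convex and $1$-Lipschitz in its second argument. Let $\nu$ be the measure that spreads the mass $(\varphi_k-\varphi_{k-1})(y_k)$ uniformly over $J_k$, for each $k$. Its total mass is $G$.

Fix $t$ in the interior of some $J_k$ and write $y=y(t)\in Q$. For $r>0$ put $I(r)=(t-r,t+r)$ and
\begin{align*}
\Delta(r)&=\varphi(t+r,y)-\varphi(t-r,y),\\
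W(r)&=\max_{1\le i\le d}\big\{\varphi(t+r,y+2re_i)+\varphi(t+r,y-2re_i)-2\varphi(t+r,y)\big\}.
\end{align*}
Both quantities are nonnegative and continuous in $r$, and $\Delta(r)\le E$.

\smallskip
\emph{2. A window on which the functions are nearly affine.} We claim that
\begin{equation}\label{flat}
W(r)\le\Delta(r)\quad\Longrightarrow\quad\nu(I(r))\le12\Delta(r).
\end{equation}
Write $\Delta=\Delta(r)$, and let $B(\rho)$ be the closed $\ell_1$ ball of radius $\rho$ around $y$. Let $A$ be an affine minorant of $\varphi(t+r,\cdot)$ that is exact at $y$. Put $\psi_\tau=\varphi(\tau,\cdot)-A$ for $|\tau-t|\le r$.

The two numbers $\psi_{t+r}(y\pm2re_i)$ are nonnegative and their sum is at most $\Delta$. The points $y\pm2re_i$ are the vertices of $B(2r)$, so $\psi_\tau\le\psi_{t+r}\le\Delta$ on $B(2r)$. Also $\psi_\tau(y)\ge-\Delta$. For $z\in B(r)$, convexity gives
\[
\psi_\tau(z)\ge2\psi_\tau(y)-\psi_\tau(2y-z)\ge-3\Delta .
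\]
Hence each $\zeta\in\partial\psi_\tau(z)$ satisfies $\pm r\zeta_i\le\psi_\tau(z\pm re_i)-\psi_\tau(z)\le4\Delta$. Thus $\psi_\tau$ is $(4\Delta/r)$-Lipschitz on $B(r)$ for $\|\cdot\|_1$.

For $|\tau-t|\le r$ we have $y(\tau)\in B(r)$, so the function $\tau\mapsto\psi_\tau(y(\tau))$ takes values in $[-3\Delta,\Delta]$. Its increments over the sets $J_l\cap I(r)$ add up to $\nu(I(r))$. Its increments over the rest of $I(r)$ add up to at least $-(4\Delta/r)\cdot2r$. Therefore $\nu(I(r))-8\Delta\le4\Delta$, which proves \eqref{flat}.

\smallskip
\emph{3. Elimination of one variable.} For $1\le i\le d$, write a point of $\bR^d$ as $(s,z)$, where $s$ is its $i$-th coordinate and $z\in\bR^{d-1}$. Define
\[
(M_i\phi)(z)=\frac12\int_{-1}^1\min_{s\in Q_i}\{\phi(s,z)-\xi s\}\,d\xi .
\]
Partial minimization and averaging preserve convexity and the Lipschitz bound. The operator $M_i$ is order preserving. Moreover $M_i\varphi_N-M_i\varphi_0\le E$ on $\prod_{j\ne i}Q_j$.

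Suppose that $W(r)\ge\Delta=\Delta(r)$. Let $i$ attain the maximum in $W(r)$ and write $y=(s_0,z)$. We claim that
\begin{equation}\label{bent}
\big(M_i\varphi(t+r,\cdot)-M_i\varphi(t-r,\cdot)\big)(z)\ge\frac{\Delta^2}{16r}.
\end{equation}
Put $\phi^\pm(s)=\varphi(t\pm r,(s,z))$, choose $\xi_0\in\partial\phi^+(s_0)\subseteq[-1,1]$, and set
\[
\chi(\sigma)=\phi^+(s_0+\sigma)-\phi^+(s_0)-\xi_0\sigma\ge0 .
\]
We have $\chi(2r)+\chi(-2r)\ge\Delta$. By symmetry assume that $\chi(2r)\ge\Delta/2$. Let $0\le\zeta\le\Delta/(4r)$. Then $\chi(\sigma)\ge\zeta\sigma-\Delta/2$ for all $\sigma$. Indeed, the right side is nonpositive for $\sigma\le2r$, while $\chi(\sigma)\ge\sigma\chi(2r)/(2r)\ge\zeta\sigma$ for $\sigma\ge2r$. The slope $\xi=\xi_0+\zeta$ lies in $[-1,1]$, because $\xi_0+\chi(2r)/(2r)$ is a difference quotient of $\phi^+$. For every $s$,
\[
\phi^+(s)-\xi s\ge\phi^+(s_0)-\xi s_0-\frac\Delta2=\phi^-(s_0)-\xi s_0+\frac\Delta2 .
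\]
Since $s_0\in Q_i$, the integrand in the definition of $M_i$ increases by at least $\Delta/2$ on an interval of slopes of length $\Delta/(4r)$. It does not decrease for any slope. This proves \eqref{bent}.

\smallskip
\emph{4. Choice of the windows.} For each $t$ as above there is $r\in(0,2\Lambda]$ with
\begin{equation}\label{both}
\nu(I(r))\le12\Delta(r)\qquad\text{and}\qquad W(r)\ge\Delta(r).
\end{equation}
To see this, take $r_0$ with $I(r_0)\subset J_k$, so that $\nu(I(r_0))=\Delta(r_0)$. If $W(r_0)\ge\Delta(r_0)$, use $r_0$. Otherwise note that $W(2\Lambda)>\Delta(2\Lambda)$, since the opposite inequality and \eqref{flat} would give $G\le12E$. By continuity $W(r)=\Delta(r)$ for some $r\in(r_0,2\Lambda)$, and \eqref{flat} gives \eqref{both}.

Choose a compact subset of the union of the interiors of the $J_k$ with $\nu$-measure at least $2G/3$. Cover it by a minimal finite family of windows satisfying \eqref{both}, and number these from left to right. The odd-numbered windows are pairwise disjoint, and so are the even-numbered ones. One of these two families has measure at least $G/3$. Denote its centers, radii and increments by $t_j$, $r_j$ and $\Delta_j$. Its windows lie in $[-2\Lambda,4\Lambda]$, so $\sum_jr_j\le3\Lambda$. By \eqref{both} and the Cauchy--Schwarz inequality,
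\begin{equation}\label{CS}
G^2\le\Big(36\sum_j\Delta_j\Big)^2\le36^2\cdot3\Lambda\sum_j\frac{\Delta_j^2}{r_j}.
\end{equation}

\smallskip
\emph{5. Induction.} Fix $i$ and list in time order the windows for which step 3 uses the direction $i$. Apply the induction hypothesis to $M_i\varphi_0$ followed by the functions $M_i\varphi(t_j+r_j,\cdot)$, and to the points $y(t_j)$ with the $i$-th coordinate deleted. Its assumptions hold with the same $E$ and $\Lambda$. Since the windows are disjoint, \eqref{bent} shows that the term belonging to window $j$ is at least $\Delta_j^2/(16r_j)$. Summing over $i$ gives
\[
\sum_j\frac{\Delta_j^2}{r_j}\le16d\cdot2^{16}d\,E^{2^{1-d}}\Lambda^{1-2^{1-d}} .
\]
Insert this in \eqref{CS}, use $36^2\cdot48<2^{16}$, and take the square root.
\end{proof}

\begin{theorem}\label{thm:hull}
Inequality \eqref{hull} holds for all points $x^0,\dots,x^N\in\bR^n$ with diameter $D>0$ and length $\Lambda$.
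\end{theorem}

\begin{proof}
Let $p_k$ be the $k$-th term on the left of \eqref{hull}. If $p_k>0$, projection onto the convex hull gives a unit vector $u^k$ with
\begin{equation}\label{sep}
\langle u^k,x^l-x^k\rangle\ge p_k\qquad\text{for all }l>k .
\end{equation}
Divide these indices into $2n$ classes according to the position and the sign of an entry of $u^k$ of largest modulus. By symmetry it suffices to treat the class $k_1<\dots<k_q$ in which this entry is the last one and is positive.

Write $x^l=(y_l,h_l)\in\bR^{n-1}\times\bR$. For $k$ in the class, divide \eqref{sep} by $u^k_n\in(0,1]$. We obtain $\gamma_k\in[-1,1]^{n-1}$ such that the affine function
\[
A_k(y)=h_k+p_k+\langle\gamma_k,y-y_k\rangle
\]
satisfies $A_k(y_l)\le h_l$ for all $l>k$. Let $\varphi_0\equiv\min_lh_l$ and $\varphi_j=\max\{\varphi_{j-1},A_{k_j}\}$. These functions are convex and $1$-Lipschitz for $\|\cdot\|_1$. Since $\varphi_{j-1}(y_{k_j})\le h_{k_j}$, we have
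\[
(\varphi_j-\varphi_{j-1})(y_{k_j})\ge p_{k_j}.
\]
Let $Q$ be the smallest box containing all the $y_l$. Its sides are at most $D$, and $\varphi_q(y_N)\le h_N$. Hence $\varphi_q-\varphi_0\le D+(n-1)D=nD$ on $Q$. The $\ell_1$ length of $y_{k_1},\dots,y_{k_q}$ is at most $n\Lambda$, and $nD\le n\Lambda$. Lemma~\ref{lem:main} with $d=n-1$ gives $\sum_jp_{k_j}\le2^{16}n^2D^\theta\Lambda^{1-\theta}$. Summing over the $2n$ classes proves \eqref{hull}.
\end{proof}

We turn to descent sequences. Let $F$ be piecewise convex, let $\{x^k\}_{k\ge0}\subset\dom F$, and let $r_k\ge0$. For constants $a,b>0$ and $c\ge1$, consider the following conditions for all $k\ge1$:
\begin{enumerate}
\item[(H1)] $F(x^k)+a\,r_k^2\le F(x^{k-1})$;
\item[(H2)] $F$ has an active subgradient $\xi^k$ at $x^k$ with $\|\xi^k\|\le b\,r_k$;
\item[(H3)] $\sum_{j=1}^k\|x^j-x^{j-1}\|\le c\sum_{j=1}^kr_j$.
\end{enumerate}
By Lemma~\ref{lem:lim}, the sufficient decrease and relative error conditions of \cite{ABS} imply (H1)--(H3) with $r_k=\|x^k-x^{k-1}\|$ and $c=1$. In that case the number $R$ below can be taken to be the diameter.

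\begin{theorem}\label{thm:descent}
Let $F$ be piecewise convex on $\bR^n$ with $m$ pieces, and assume (H1)--(H3). Suppose that the diameter of $\{x^k\}$ and all the $r_k$ are at most $R<\infty$. Put $\kappa=c\max\{1,b/a\}$. Then
\[
\sum_{k=1}^\infty\|x^k-x^{k-1}\|\le c\sum_{k=1}^\infty r_k\le\big(2^{18}n^3m\kappa\big)^{2^{n-1}}R .
\]
In particular, $\{x^k\}$ converges.
\end{theorem}

\begin{proof}
We may assume $R>0$. Fix $N$ and put $S=\sum_{k=1}^Nr_k$ and $K=2^{17}n^3$. Assign each $k\in\{1,\dots,N\}$ to a piece that is active at $x^k$ and has $\xi^k$ as a subgradient. This divides the indices into at most $m$ classes. If $k$ is not the last index of its class, let $p_k$ be the distance from $x^k$ to the convex hull of the later points of that class. The points of one class have diameter at most $R$, and length at most $cS$ by (H3). Theorem~\ref{thm:hull}, applied to each class, gives
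\begin{equation}\label{sump}
\sum_kp_k\le mKR^\theta(cS)^{1-\theta}.
\end{equation}

Let $k<l$ belong to the class of $F_i$. Convexity of $F_i$ and (H1) give
\[
\langle\xi^k,x^k-x^l\rangle\ge F_i(x^k)-F_i(x^l)=F(x^k)-F(x^l)\ge a\,r_{k+1}^2 .
\]
The resulting lower bound persists when $x^l$ is replaced by a convex combination of such points. Hence $a\,r_{k+1}^2\le b\,r_kp_k$ by (H2). As in \cite{ABS}, we apply the arithmetic-geometric mean inequality and get
\[
2r_{k+1}\le r_k+\frac ba\,p_k .
\]
At most $m-1$ of the indices $k<N$ are last in their class. For these we use $2r_{k+1}\le2R$. Summing over $1\le k<N$ yields
\[
2(S-r_1)\le S+2(m-1)R+\frac ba\sum_kp_k .
\]
By \eqref{sump} and $r_1\le R$, the number $t=cS/R$ satisfies $t\le2m\kappa+m\kappa Kt^{1-\theta}$. If $t\ge1$, the right side is at most $2m\kappa Kt^{1-\theta}$. In all cases, therefore, $t\le(2m\kappa K)^{1/\theta}$. Now let $N\to\infty$.
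\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption A hold, and let $\{x^k\}$ be generated by Algorithm~1. Suppose that its diameter $D$ is finite, as is the case when $X$ is bounded. Put $\kappa=(4L/\mu+2)/(1-\omega)$. Then
\begin{enumerate}
\item $\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le2\,(2^{18}n^3m\kappa)^{2^{n-1}}D$;
\item $x^k$ converges to a local minimizer of $H$.
\end{enumerate}
In particular, for problem \eqref{l0} on a bounded box and every $\lambda>0$,
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le2\,\big(2^{n+18}n^3\kappa\big)^{2^{n-1}}\diam X .
\]
\end{theorem}

\begin{proof}
1. The function $H$ is piecewise convex with pieces $f+g_i$. Put $r_k=\|x^k-y^k\|$. Compare $x^k$ with $y^k$ in \eqref{prox} and add the inequality
\[
f(x^k)\le f(y^k)+\langle\nabla f(y^k),x^k-y^k\rangle+\tfrac L2r_k^2 .
\]
This gives $H(x^k)+\frac\mu2r_k^2\le H(y^k)\le H(x^{k-1})$, which is (H1) with $a=\mu/2$.

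Let $g_i$ be active at $x^k$. Then $x^k$ also solves the subproblem \eqref{prox} with $g_i$ in place of $g$. Therefore
\[
\xi^k=\nabla f(x^k)-\nabla f(y^k)-(L+\mu)(x^k-y^k)\in\partial(f+g_i)(x^k),
\]
and (H2) holds with $b=2L+\mu$. By \eqref{extra},
\[
\|x^k-x^{k-1}\|\le r_k+\omega\|x^{k-1}-x^{k-2}\| .
\]
Summing and using $x^{-1}=x^0$ gives (H3) with $c=1/(1-\omega)$. Finally $r_k\le2D$ by \eqref{extra}. Theorem~\ref{thm:descent} with $R=2D$ proves the bound.

2. By Theorem~\ref{thm:descent}, $x^k\to x^*\in X$ and $r_k\to0$, so $y^k\to x^*$. Since $g$ is closed, passing to the limit in \eqref{prox} gives
\[
g(x^*)\le g(z)+\langle\nabla f(x^*),z-x^*\rangle+\frac{L+\mu}2\|z-x^*\|^2\qquad\text{for all }z .
\]
If $g_i$ is active at $x^*$, the same inequality holds with $g_i$ in place of $g$. Then $-\nabla f(x^*)\in\partial g_i(x^*)$, so $f+g_i\ge H(x^*)$ everywhere. If $g_i$ is not active at $x^*$, closedness gives $f+g_i>H(x^*)$ near $x^*$. There are finitely many pieces, so $x^*$ is a local minimizer.
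\end{proof}

\section{Discussions}\label{sec:dis}

Theorem~\ref{thm:descent} also applies to methods without a safeguard. With the Euclidean distance and a constant step size $\tau>0$, IFB and the one-block form of iPALM are instances of
\begin{equation}\label{inertial}
\begin{gathered}
y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad z^k=x^k+\beta_k(x^k-x^{k-1}),\\
x^{k+1}\in\arg\min_x\ g(x)+\langle\nabla f(z^k),x\rangle+\frac1{2\tau}\|x-y^k\|^2 .
\end{gathered}
\end{equation}
Here $H(x^k)$ need not decrease. As in \cite{IFB,iPALM}, we add a kinetic term.

\begin{proposition}\label{prop:inertial}
Let Assumption A hold with $X=\bR^n$. Suppose that $0\le\alpha_k\le\alpha$, $0\le\beta_k\le\beta$ and $\sigma:=1-2\alpha-\tau L(1+\beta)^2>0$. If the sequence \eqref{inertial} starts from $x^{-1}=x^0\in\dom g$ and has diameter $D<\infty$, then its length is at most
\[
2\,\big(2^{24}(n+1)^3m/\sigma\big)^{2^n}D,
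\]
and it converges to a local minimizer of $H$.
\end{proposition}

\begin{proof}
Put $v^k=x^k-x^{k-1}$ and $e=\alpha+\tau L\beta(1+\beta)+\sigma/2\in(0,1)$. Smoothness and convexity of $f$ give
\[
f(x^{k+1})\le f(x^k)+\langle\nabla f(z^k),v^{k+1}\rangle+\tfrac L2\|v^{k+1}-\beta_kv^k\|^2 .
\]
Comparing $x^{k+1}$ with $x^k$ in \eqref{inertial}, we obtain
\begin{align*}
2\tau\big(H(x^{k+1})-H(x^k)\big)
&\le-\|v^{k+1}\|^2+2\alpha_k\langle v^{k+1},v^k\rangle+\tau L\|v^{k+1}-\beta_kv^k\|^2\\
&\le-(e+\sigma/2)\|v^{k+1}\|^2+(e-\sigma/2)\|v^k\|^2 .
\end{align*}
The function $F(x,t)=2\tau H(x)+et^2$ is piecewise convex on $\bR^{n+1}$ with $m$ pieces. Consider the points $(x^k,\|v^k\|)$ and the numbers $r_k=\|v^k\|+\|v^{k-1}\|$. The last inequality gives (H1) with $a=\sigma/4$. The vector
\[
\Big(2\tau\big(\nabla f(x^{k+1})-\nabla f(z^k)\big)-2(x^{k+1}-y^k),\ 2e\|v^{k+1}\|\Big)
\]
is an active subgradient at the point of index $k+1$, so (H2) holds with $b=6$. Condition (H3) holds with $c=2$, and we may take $R=2D$. Theorem~\ref{thm:descent} with $\kappa=48/\sigma$ gives the bound. Since $y^k$ and $z^k$ have the same limit as $x^k$, part 2 of the proof of Theorem~\ref{thm:alg} applies with $1/\tau$ in place of $L+\mu$.
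\end{proof}

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Objective & Method & Conclusion\\ \hline
\cite{ABS} & KL & descent sequences & finite length\\
\cite{ZZ} & convex plus $\ell_0$ & extrapolated PIHT & convergence\\
\cite{DT} & piecewise convex & proximal splitting & local convergence\\
\cite{BoD,GBR} & convex & (proximal) gradient & length $\le C(n)D$\\
This paper & piecewise convex & descent sequences & length $\le C(n,m,\kappa)D$\\ \hline
\end{tabular}
\caption{Convergence results for bounded sequences of diameter $D$ in $\bR^n$.}\label{tab}
\end{table}

Table~\ref{tab} places these results among earlier ones. We add four comments.
\begin{itemize}
\item The proofs in \cite{MP,DDDL} control the length of a self-contracted curve by the mean width of its convex hull. Our operator $M_i$ can be viewed as a version of that idea in a single variable. We apply it to one variable at a time, and each application costs a square root.
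\item A sum related to the left side of \eqref{hull}, the total length of projections onto nested convex sets with other moves in between, appears in constrained online optimization \cite{VS}. A sublinear estimate in the planar case of that setting is given in \cite{BMV}.
\item Convexity of $f$ alone carries little information once $g$ has a strictly concave part. Suppose that $g$ is an affine function minus $\frac\rho2\|x\|^2$ on some ball, with $\rho>0$, as happens for the MCP and SCAD penalties. Then any function with Lipschitz gradient, multiplied by a small constant, agrees on that ball with $f+g$ for a convex $f$. Such penalties are outside our results.
\item We do not treat weights tending to one, as in the accelerated methods of \cite{LL}. In continuous time, the example of \cite{Ryu} shows that the length can then be infinite even with one piece.
\end{itemize}

\section{Worst-case examples}\label{sec:ex}

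We now show that the square root lost with each variable cannot be recovered.

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there are $c_n,\kappa_n>0$ such that the following hold.
\begin{enumerate}
\item There are polygonal paths in $\bR^n$ with $\Lambda/D$ arbitrarily large for which the left side of \eqref{hull} is at least $c_nD^\theta\Lambda^{1-\theta}$.
\item For every $\kappa\ge\kappa_n$ there are a convex function $F:\bR^n\to\bR$ and a sequence of diameter $D\in(0,\infty)$ that satisfies (H1)--(H3) with $r_k=\|x^k-x^{k-1}\|$, $c=1$ and $b/a\le\kappa$, and has length at least $c_n\kappa^{2^{n-1}}D$.
\end{enumerate}
\end{theorem}

The construction uses many thin layers along a parabola, in the spirit of the planar example in \cite{BDLM}. Within each layer it runs small copies of the example from one dimension lower.

A \emph{climb} in $\bR^d\times\bR$ is a continuous, piecewise $C^1$ curve $(y(t),h(t))$ together with a piecewise continuous slope $\gamma(t)\in\bR^d$, such that
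\begin{enumerate}
\item[(C1)] $h(t')\ge h(t)+\langle\gamma(t),y(t')-y(t)\rangle$ whenever $t\le t'$;
\item[(C2)] $\dot h-\langle\gamma,\dot y\rangle=1$ except at the breakpoints.
\end{enumerate}
On a bounded time interval there are finitely many breakpoints, at which $\gamma$ and the velocity have one-sided limits. We call the graph of $y\mapsto h(t)+\langle\gamma(t),y-y(t)\rangle$ the \emph{plane} at time $t$.

Climbs can be joined. Suppose that each member of a list of climbs starts at the value of $y$ at which the previous one ends, and lies on or above all planes of its predecessors. Then each starts on or vertically above the end of the previous one. Connect them by vertical segments of unit speed, and give each segment the initial slope of the next climb. A point of a segment lies above the end of the previous climb, and its plane lies below the initial plane of the next climb. Hence the joined curve satisfies (C1), and it clearly satisfies (C2).

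\begin{lemma}\label{lem:climb}
For every $d\ge0$ there is a constant $C_d$ with the following property. For every $N\ge1$ there is a climb in $\bR^d\times\bR$ on an interval $[0,T]$ such that $y(T)=y(0)$ and
\[
T\ge N^{2^d-1},\qquad \|(y,h)\|\le C_d,\qquad\|\gamma\|\le C_d,\qquad\|(\dot y,\dot h)\|\le C_dN .
\]
If $d\ge1$, its length is at least $N^{2^d}$.
\end{lemma}

\begin{proof}
For $d=0$ take $h(t)=t$ on $[0,1]$. Suppose that we have the climb for $d$. All implied constants below depend only on $d$.

\emph{1. Periodic extension.} There is a positive $A=O(1)$ such that the climb raised by $A$ lies above all planes of the original. Join the copies raised by $0,A,2A,\dots$. We obtain a climb $(y,h,\gamma)$ on $[0,\infty)$ in which $y$ has a period $P\ge T\ge1$, and $h(t)=At/P+O(1)$.

\emph{2. Sweeps.} Put $w=1/(NP)$ and $U=\lceil NP\rceil w^2P$, so that $1\le NU\le2$. For $0\le t\le U$, let the new coordinate be $s(t)=Nt$ in a forward sweep and $s(t)=N(U-t)$ in a backward sweep. Define
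\[
\tilde y(t)=\big(w^2y(t/w^2),\,s(t)\big),\qquad
\tilde h(t)=w^2h(t/w^2)-\frac{At}P+\frac{s(t)^2}2 .
\]
The last two terms equal $q(s(t))$, where $q$ is a convex quadratic. Its derivative is $q'(s)=s-Aw$ in a forward sweep and $q'(s)=s+Aw$ in a backward sweep. Take the slope
\[
\tilde\gamma(t)=\big(\gamma(t/w^2),\,q'(s(t))\big).
\]
Condition (C1) follows by adding the tangent inequality for $q$ to the rescaled condition (C1) for $(y,h,\gamma)$. Condition (C2) follows from the chain rule. Thus both sweeps are climbs in $\bR^{d+1}\times\bR$, with slope $O(1)$ and speed $O(N)$. Since $U/w^2$ is a multiple of $P$, each sweep ends at the value of $\tilde y$ at which the other starts.

\emph{3. Stacking the sweeps.} In both sweeps $\tilde h=s^2/2+O(w^2)$, and the first $d$ coordinates of $\tilde y$ are $O(w^2)$. Take a plane of either sweep, at a point with new coordinate $s$, and a point of either sweep with new coordinate $s'$. The height of the point above the plane is at least
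\[
\tfrac12(s'-s)^2-Aw|s'-s|-O(w^2)\ge-\tfrac12A^2w^2-O(w^2)\ge-A'w^2
\]
for a positive $A'=O(1)$. We can therefore join $2\lceil w^{-2}\rceil$ sweeps, alternately forward and backward, with the $j$-th one raised by $jA'w^2$.

The resulting climb returns to its initial value of $\tilde y$. Its position and slope are $O(1)$, and its speed is $O(N)$. Its duration is at least $Uw^{-2}\ge NP^2\ge N^{2^{d+1}-1}$. Each sweep has length at least $1$, so the total length is at least $w^{-2}=N^2P^2\ge N^{2^{d+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the climb of Lemma~\ref{lem:climb} with $d=n-1$, and a partition $0=t_0<\dots<t_J=T$ that contains its breakpoints. Put $z^j=(y(t_j),h(t_j))$ and $\hat u^j=(-\gamma(t_j-),1)$. If the partition is fine enough, the polygon $z^0,\dots,z^J$ has length $\Lambda\ge N^{1/\theta}/2$, and (C2) gives $\langle\hat u^j,z^j-z^{j-1}\rangle\ge(t_j-t_{j-1})/2$. Its diameter satisfies $D\le2C_d$. Let $u^j=\hat u^j/\|\hat u^j\|$. By (C1) and the bounds of Lemma~\ref{lem:climb},
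\begin{equation}\label{poly}
\langle u^j,z^l-z^j\rangle\ge0\quad(l\ge j),\qquad
\langle u^j,z^j-z^{j-1}\rangle\ge\eta\|z^j-z^{j-1}\|>0,
\end{equation}
where $\eta=\eta_n/N\le1$ and $\eta_n>0$ depends only on $n$.

1. By \eqref{poly}, the distance from $z^{j-1}$ to $\conv\{z^j,\dots,z^J\}$ is at least $\eta\|z^j-z^{j-1}\|$. The left side of \eqref{hull} is therefore at least
\[
\eta_n\Lambda/N\ge\eta_n2^{-\theta}\Lambda^{1-\theta}\ge\eta_n(4C_d)^{-\theta}D^\theta\Lambda^{1-\theta}.
\]
Moreover $\Lambda/D\to\infty$ as $N\to\infty$.

2. Choose positive integers $n_1,\dots,n_J$ growing so fast that the numbers $\sigma_j=\|z^j-z^{j-1}\|/n_j$ satisfy $\sum_{l>j}\sigma_l\le\eta\sigma_j/2$ for every $j$. Define the convex function
\[
F(x)=\sum_{j=1}^J\sigma_j\max\{0,\langle u^j,z^j-x\rangle\}.
\]
Let $\{x^k\}$ traverse each segment $[z^{j-1},z^j]$ in $n_j$ steps of length $\sigma_j$, and then stay at $z^J$.

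Consider the $j$-th segment. By \eqref{poly}, the terms of index less than $j$ vanish there, so they have $0$ as a subgradient. In each step the $j$-th term decreases by at least $\eta\sigma_j^2$, while the later terms change by at most $\eta\sigma_j^2/2$ in total. At every point of the segment, $F$ has a subgradient of norm at most $\sum_{l\ge j}\sigma_l\le2\sigma_j$. Finally $F(z^J)=0=\min F$. Hence (H1)--(H3) hold with $a=\eta/2$, $b=2$ and $c=1$.

For $\kappa\ge4/\eta_n$ take $N=\eta_n\kappa/4$. Then $b/a=\kappa$, and the length is at least $(\eta_n\kappa/4)^{2^{n-1}}D/(4C_d)$.
\end{proof}

\section{Conclusions and perspectives}

For minima of finitely many closed convex functions on $\bR^n$, sufficient decrease and relative error force every bounded sequence to have finite length. The bound is uniform over objectives with a given number of pieces, and for fixed $n\ge2$ and $m$ its order $\kappa^{2^{n-1}}$ is exact. It covers the whole trajectory of hard thresholding methods with safeguarded extrapolation and weights at most $\omega<1$.

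The constants are far too large to predict the behavior of a practical run. Some growth with $n$ is unavoidable, since gradient descent on convex quadratics can already travel a distance of order $\sqrt n$ times its initial distance to the solution \cite{GBR}. Our lower bound concerns general descent sequences. We have not determined the best dependence on $m$, nor whether Algorithm~1 itself admits a bound that is only singly exponential in $n$.

\end{document}
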